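\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\setr}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Lower Bounds on the Dominance Needed for Sparse Recovery with Oversampling Ratio Greater than One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An underdetermined $m\times N$ system cannot identify all $s$-sparse signals when $\rho=s/m>1/2$. Zhang proposed passing this barrier by assuming that the largest remaining entry dominates the others by a factor $\gamma$. We bound $\gamma$ from below for every real sensing matrix, with no isometry, coherence or normalization hypothesis. For fixed $\rho\in(2/3,1)$, large $s$ and $C_\rho s\le N\le e^s$, the least $\gamma$ for which some matrix makes every dominant $s$-sparse signal the only $s$-sparse solution has order $\sqrt{\log(N/s)/s}$. In the same range, with $\rho\in(3/4,1)$, the optimal geometric decay rate has order $\log(N/s)/s$. For $s\ge2$ and every $m<2s$, no algorithm recovers all dominant $s$-sparse signals unless $\sqrt{1+\gamma^2}>N^{1/(130s^4)}/(8s)$. This last exponent is not claimed to be sharp.
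\end{abstract}

\section{Introduction}
Given a sensing matrix $A\in\setr^{m\times N}$ and an $s$-sparse signal $x$, the sparse recovery problem is
\[
(P_x)\qquad \min_{z\in\setr^N}\ \|Az-Ax\|_2\quad\text{s.t.}\quad\|z\|_0\le s.
\]
Its basic limitation concerns the oversampling ratio $\rho=s/m$.

\begin{theorem}[{\cite[Section 2.2]{FR}}]\label{thm:half}
Let $N\ge2s$. There is an $m\times N$ matrix for which $(P_x)$ has a unique solution for every $s$-sparse $x$ if and only if $\rho\le1/2$.
\end{theorem}

Lai, Li and Mondo~\cite{LLM} and Zhang~\cite{Z} showed that, for $1/2<\rho<1$ and columns in general position, uniqueness fails only on a null set of signals. Zhang also introduced a deflation algorithm, DP-HTP, which succeeds experimentally beyond one half. His analysis assumes that the largest entry dominates the rest of the signal, and in the worst case it needs a dominance factor above $2$.

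Imposing this assumption at every deflation step gives the following class. Let $x_1^*\ge x_2^*\ge\cdots$ be the sorted magnitudes of $x$. We call $x$ \emph{$\gamma$-dominant} if
\[
x_i^*\ge\gamma\Big(\sum_{j>i}(x_j^*)^2\Big)^{1/2}\qquad\text{for all }i.
\]
For $0<q<1$, we call $x$ \emph{$q$-decaying} if $x_{i+1}^*\le qx_i^*$ for all $i$. These are the strongly decaying signals of Davenport and Wakin~\cite{DW}. Summing a geometric series shows that
\begin{equation}\label{eq:incl}
\text{every $q$-decaying signal is $\gamma$-dominant when }q^{-2}=1+\gamma^2.
\end{equation}
We say that $A$ \emph{certifies} a class if each $s$-sparse member $x$ is the unique solution of $(P_x)$. We say that $A$ \emph{separates} the class if it is injective on the $s$-sparse members. Separation is the weaker property, and no algorithm can recover all these members without it. Throughout, $\Lambda=\log(N/s)$.

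To see how far the dominance assumption can be relaxed, we ask two questions.
\begin{enumerate}
\item At a given ratio $\rho>1/2$, how small can $\gamma$ be if the matrix may be designed freely?
\item Can a fixed $\gamma$, however large, sustain $\rho>1/2$ for arbitrarily long signals?
\end{enumerate}
For the first question we show that the optimal factor for certification has order $\sqrt{\Lambda/s}$ when $\rho\in(2/3,1)$ is fixed, $s$ is large and $C_\rho s\le N\le e^s$. The elementary lower bound has order $1/\sqrt s$, since every vector with at most $1+\gamma^{-2}$ nonzero entries is $\gamma$-dominant. The point is that no design removes the logarithm. The answer to the second question is no: for fixed $s\ge2$ and $m<2s$, even separation requires $\gamma$ to grow as a power of $N$.

Earlier work on decaying signals mainly analyzes particular algorithms. There are guarantees for orthogonal matching pursuit under restricted isometry~\cite{DW,WZL}, under coherence~\cite{HDS}, and for a fixed signal with a Gaussian matrix~\cite{WZY}. The converses in \cite{HDS,WZL} exhibit one bad matrix with a prescribed constant, so they do not limit the best matrix. Packing bounds for superimposed codes~\cite{FuR,DM} apply to all matrices with normalized columns, but they assume a positive distance between measurements. Here the measurements are exact and the matrix may be arbitrarily ill-conditioned, so we must produce exact null vectors. The closest precedent we know for the second question is P\'or's Ramsey-type theorem on lacunary patterns in long vector sequences~\cite{Por}, which we do not use.

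Section 2 proves the lower bounds, which are the contribution of this paper. Section 3 compares them with a routine Gaussian upper bound and summarizes the outcome.

\section{Non-uniqueness of dominant solutions for arbitrary sensing matrices}
Write $a_1,\dots,a_N$ for the columns of $A$, and $\|\cdot\|$ for the Euclidean norm. The proofs use the following condition, although the theorems do not.

\begin{assumption}\label{gp}
Every $m$ columns of $A$ are linearly independent.
\end{assumption}

Let $\mathcal C$ be the $\gamma$-dominant or the $q$-decaying class. An \emph{obstruction} is a nonzero vector $x-y\in\ker A$, where $x$ and $y$ are $s$-sparse, their supports are disjoint, and $x\in\mathcal C$. It is \emph{two-sided} if also $y\in\mathcal C$.

\begin{lemma}\label{lem:red}
The matrix $A$ certifies $\mathcal C$ if and only if it has no obstruction. If all $m\times N$ matrices satisfying Assumption~\ref{gp} have an obstruction, then all $m\times N$ matrices do. The second statement also holds for two-sided obstructions.
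\end{lemma}
\begin{proof}
An obstruction supplies a second solution $y$ of $(P_x)$. Conversely, suppose $y\ne x$ is a second solution. Split $x-y$ into its parts outside and inside $\supp(y)$. The first part belongs to $\mathcal C$, because deleting entries preserves both classes. This gives an obstruction.

Matrices satisfying Assumption~\ref{gp} are dense. Normalize their obstructions by $\|x\|^2+\|y\|^2=1$. Sparsity, disjointness of supports and membership in $\mathcal C$ are closed conditions, so obstructions pass to limits along subsequences.
\end{proof}

\subsection{Situation $2/3<\rho<1$}
We deflate most of the available dimensions and look for a vector with several decaying representations in the remaining space. Column lengths and conditioning are handled by Forster's theorem.

\begin{theorem}[Forster~\cite{Fo}]\label{thm:forster}
Let $b_1,\dots,b_n\in\setr^r$, $n>r$, with every $r$ of them independent. There is an invertible matrix $M$ such that the unit vectors $u_j=Mb_j/\|Mb_j\|$ satisfy $\sum_j u_ju_j^T=(n/r)I$.
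\end{theorem}

The next lemma uses overlapping volumes, in the spirit of Blichfeldt's principle~\cite{Bl}, to obtain exact equalities.

\begin{lemma}\label{lem:three}
Let $B\in\setr^{r\times n}$ have every $r$ columns independent. Suppose that $\Delta>0$, $0<\varepsilon<1$ and
\begin{equation}\label{eq:entropy}
\varepsilon\log(n/r)\ge2\Delta r+6.
\end{equation}
Then there are $e^{-\Delta}$-decaying vectors $x^{(1)},x^{(2)},x^{(3)}$, each with exactly $r$ nonzero entries, such that
\[
Bx^{(1)}=Bx^{(2)}=Bx^{(3)}
\]
and any two of their supports share at most $\varepsilon r$ indices.
\end{lemma}
\begin{proof}
Multiplying $B$ on the left by an invertible matrix does not affect the claim. By Theorem~\ref{thm:forster}, assume that the matrix $U$ with columns $u_j=b_j/\|b_j\|$ satisfies $UU^T=(n/r)I$. Hadamard's inequality and the Cauchy--Binet formula give
\begin{equation}\label{eq:cb}
\sum_{|T|=r}|\det U_T|\ge\sum_{|T|=r}(\det U_T)^2=(n/r)^r.
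\end{equation}

For $|T|=r$, let $W_T$ consist of the vectors $w\in[-1,1]^T$ with nonzero entries for which the numbers $\log(|w_j|/\|b_j\|)$ are pairwise at distance at least $\Delta$. Put $L=2\Delta r+1$ and choose the coordinates successively, with $-\log|w_j|\in[0,L]$. Earlier coordinates exclude at most $r-1$ intervals of length $2\Delta$, leaving a set of length at least $1$. The corresponding set of values of $w_j$ has length at least $2e^{-L}$. Thus
\[
\mathrm{vol}(W_T)\ge(2e^{-L})^r.
\]

The set $W_T$ is invariant under sign changes. The average of $\|U_Tw\|^2$ over these changes is $\|w\|^2\le r$. Hence
\[
W_T'=\{w\in W_T:\|U_Tw\|^2\le2r\}
\]
has at least half the volume of $W_T$. All the images $U_TW_T'$ lie in the ball of radius $\sqrt{2r}$, whose volume is at most $(4\pi e)^{r/2}<6^r$. By \eqref{eq:cb}, some point $z$ belongs to at least
\[
K=\frac12\Big(\frac{n}{3e^Lr}\Big)^r
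\]
of these images.

Let $k=\lfloor\varepsilon r\rfloor+1$. The number of $r$-sets sharing more than $\varepsilon r$ indices with a given one is at most
\[
\binom rk\frac{n^{r-k}}{(r-k)!}\le(2e)^r(n/r)^{(1-\varepsilon)r}=:K'.
\]
Condition \eqref{eq:entropy} gives $K/K'\ge\frac12(e^4/6)^r>2$. Among the sets $T$ with $z\in U_TW_T'$, we can therefore choose three successively whose pairwise intersections have size at most $\varepsilon r$. For each, write $z=U_Tw$ with $w\in W_T'$, and take the vector with entries $w_j/\|b_j\|$ on $T$.
\end{proof}

\begin{theorem}\label{thm:dom}
Let $0<\gamma<1$, $0<\varepsilon<1$ and $\Lambda\ge12/\varepsilon$. Every $A\in\setr^{m\times N}$ that certifies the $\gamma$-dominant class satisfies
\[
m>s+(1-\varepsilon)\left\lfloor\min\left\{\frac s2,\ \frac{\varepsilon\Lambda}{4\artanh(\gamma^2)}\right\}\right\rfloor .
\]
\end{theorem}
\begin{proof}
Let $r$ be the integer part in the statement, and suppose that $m\le s+(1-\varepsilon)r$. Then $m\le N/2$. We construct an obstruction, and by Lemma~\ref{lem:red} we may use Assumption~\ref{gp}. If $m\le s$, take a nonzero null vector with at most $m+1$ nonzero entries and split off one entry as $x$. We may therefore assume $m>s$, so that $r\ge1$.

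Fix a set $F$ of $m-r$ columns. Project the other $n=N-m+r$ columns onto the orthogonal complement of their span. The resulting $r\times n$ matrix $B$ has every $r$ columns independent. Put $\Delta=\artanh(\gamma^2)$. Since $n/r\ge N/s$, and both $2\Delta r$ and $6$ are at most $\varepsilon\Lambda/2$, Lemma~\ref{lem:three} applies.

The vector $x^{(1)}-x^{(2)}\in\ker B$ extends, by suitable entries on $F$, to a vector $v\in\ker A$. Let $x\ne0$ be the restriction of $v$ to the indices lying in exactly one of the two supports, and put $y=x-v$. Their supports are disjoint, and
\[
\|x\|_0\le2r\le s,\qquad\|y\|_0\le m-r+\varepsilon r\le s.
\]

The magnitudes of $x$ are the union of two $e^{-\Delta}$-decaying sequences. If one entry has magnitude $t$, the entries following it in sorted order have squared sum at most
\[
\frac{t^2e^{-2\Delta}}{1-e^{-2\Delta}}+\frac{t^2}{1-e^{-2\Delta}}
=t^2\coth\Delta=\frac{t^2}{\gamma^2}.
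\]
Thus $x$ is $\gamma$-dominant and $v$ is an obstruction.
\end{proof}

Geometric decay forbids equal magnitudes, and two representations may well have the same magnitudes. The third representation lets us break these ties.

\begin{theorem}\label{thm:geo}
Let $0<\varepsilon<1/4$, $\Lambda\ge12/\varepsilon$ and $0<\tau=\log(1/q)\le\varepsilon/36$. Every $A\in\setr^{m\times N}$ that certifies the $q$-decaying class satisfies
\[
m>s+(1-4\varepsilon)\left\lfloor\min\left\{\frac s3,\ \frac{\varepsilon^2\Lambda}{144\tau}\right\}\right\rfloor .
\]
\end{theorem}
\begin{proof}
Let $r$ be the integer part, suppose that $m\le s+(1-4\varepsilon)r$, and put $\Delta=36\tau/\varepsilon\in[\tau,1]$. Again $2\Delta r\le\varepsilon\Lambda/2$. Make the same reductions as in the preceding proof, and obtain $F$, $B$ and the three representations. For $\lambda$ uniform on $[1/3,2/3]$, consider
\begin{equation}\label{eq:mix}
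\lambda x^{(1)}+(1-\lambda)x^{(2)}-x^{(3)}\in\ker B.
\end{equation}
This vector is nonzero, since at least $(1-2\varepsilon)r$ indices belong only to the third support.

Call two nonzero entries of the summands \emph{close} if their log-magnitudes differ by less than $\tau$. Entries of the same summand are never close. For entries of different summands, the difference is, up to sign, a constant plus one of
\[
\log\lambda,\qquad\log(1-\lambda),\qquad\log\frac{\lambda}{1-\lambda}.
\]
Each function is monotone, with derivative at least $3/2$ in absolute value. A given pair is therefore close with probability at most $4\tau$.

Each function also has range of length at most $2\log2$. Hence a given entry can ever be close to at most $(2\log2+2\tau)/\Delta+1\le3/\Delta$ entries of another summand. The expected number of close pairs is at most
\[
3r\cdot\frac3\Delta\cdot4\tau=\varepsilon r.
\]

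Fix $\lambda$ with at most this many close pairs, and extend \eqref{eq:mix} to $v\in\ker A$. Obtain $x$ from $v$ by deleting the entries on $F$, the at most $3\varepsilon r$ indices shared by two supports, and one index of each close pair. Then $x$ is $q$-decaying and $\|x\|_0\le3r\le s$. The vector $y=x-v$ has at most $m-r+4\varepsilon r\le s$ nonzero entries, so $v$ is an obstruction.
\end{proof}

\subsection{Situation $\rho>1/2$}
For long signals we can treat every ratio above one half, and make both competing signals decay. The conclusion then applies to algorithms that know the signal class.

\begin{theorem}\label{thm:long}
Let $s\ge2$, $0<q<1$ and $N\ge(8s/q)^{130s^4}$. No matrix $A\in\setr^{m\times N}$ with $m<2s$ separates the $q$-decaying class.
\end{theorem}
\begin{proof}
Append zero rows so that $m=2s-1$. By Lemma~\ref{lem:red}, it suffices to find a two-sided obstruction under Assumption~\ref{gp}. Put
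\[
r=m-1\ge2,\qquad h=4r^3,\qquad\eta=\frac{q^2}{3r^2}.
\]

\emph{Step 1: nested clusters.}
We construct index sets $\{1,\dots,N\}=X_0\supset X_1\supset\dots\supset X_h$. Given $X_i$, let
\[
K_i=\mathrm{conv}\{a_j-a_k:j,k\in X_i\}.
\]
The columns indexed by $X_i$ lie in a translate of this symmetric convex set. By the usual volume bound, they are covered by at most $(1+4/\eta)^m$ translates of $(\eta/2)K_i$. Let $X_{i+1}$ index the columns in a most populated translate. Then $K_{i+1}\subset\eta K_i$. Since $1+4/\eta\le(8s/q)^2$ and $mh\le64s^4$, we have $|X_h|\ge m$.

Fix $o\in X_h$, and let $b_j$ be the image of $a_j$ in $\setr^m/\mathrm{span}(a_o)\cong\setr^r$. Any $r$ of the vectors $b_j$ with $j\ne o$ are independent. For $1\le i\le h$, choose an $r$-set $T_i\subset X_i\setminus\{o\}$ maximizing $|\det(b_j)_{j\in T_i}|$.

By Cramer's rule, every $b_j$ with $j\in X_i$ has coordinates at most $1$ in absolute value in this basis. If $j\in X_{i+1}$, then $a_j-a_o\in\eta K_i$, so these coordinates are at most $2\eta<1$. In particular, the sets $T_i$ are disjoint. Moreover, in every Euclidean norm on $\setr^r$, the numbers $S_i=\sum_{j\in T_i}\|b_j\|^2$ satisfy
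\begin{equation}\label{eq:levels}
S_{i+1}\le4\eta^2r^2S_i\le\frac{q^4}{2r}S_i.
\end{equation}

\emph{Step 2: every direction sees many scales.}
The matrices $M_i=\sum_{j\in T_i}b_jb_j^T$ are positive definite. Thus $\sum_i\log\tr(QM_i)$ attains a minimum over positive definite $Q$ with $\det Q=1$. Change coordinates so that the minimizer is $I$. The Lagrange condition, followed by taking traces, gives $\sum_iM_i/S_i=(h/r)I$.

Let $J=\bigcup_iT_i$ and put $u_j=b_j/\sqrt{S_i}$ for $j\in T_i$. For each unit vector $g$,
\[
p_g(j)=\frac rh\langle g,u_j\rangle^2
\]
is a probability distribution on $J$. We claim that
\begin{equation}\label{eq:spread}
p_g\{j:\ qt<|\langle g,b_j\rangle|<t/q\}\le\frac{2r}{h}\qquad(t\ge0).
\end{equation}
Only levels with $S_i>q^2t^2$ contribute, and level $i$ contributes at most
\[
\frac rh\min\Big\{1,\frac{rt^2}{q^2S_i}\Big\}.
\]
If $i_0$ is the last such level, \eqref{eq:levels} bounds the contribution of level $i_0-k$ by $2^{-k}r/h$. Summing over $k\ge0$ proves \eqref{eq:spread}.

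\emph{Step 3: a random dependency.}
Choose $(j_1,\dots,j_r)\in J^r$ with probability proportional to $\det(u_{j_1},\dots,u_{j_r})^2$; this is volume sampling~\cite{DRVW}. Independently choose $j_0$ uniformly from $J$. Write
\[
\sum_{k=0}^rc_kb_{j_k}=0,\qquad c_0=-1.
\]
With probability $1-1/h$, the $r+1$ indices are distinct, and then all $c_k$ are nonzero. Let $E_{kl}$ be the event that the indices are distinct and $q<|c_k/c_l|<1/q$.

For $E_{0k}$, condition on all indices except $j_k$. Let $g$ be a unit normal to the other $r-1$ basis vectors. Then $j_k$ has law $p_g$, and
\[
|c_k|=\frac{|\langle g,b_{j_0}\rangle|}{|\langle g,b_{j_k}\rangle|}.
\]
By \eqref{eq:spread}, $\mathbb P(E_{0k})\le2r/h$.

For $1\le k<l\le r$, condition on all indices except $j_k,j_l$. The orthogonal complement of the other $r-2$ basis vectors is a plane. Choose an orthonormal basis $f,g$ of it with $g\perp b_{j_0}$. The conditional probability that $(j_k,j_l)=(j,j')$ is
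\[
\frac{\big(\langle f,u_j\rangle\langle g,u_{j'}\rangle-\langle g,u_j\rangle\langle f,u_{j'}\rangle\big)^2}{2(h/r)^2}
\le p_f(j)p_g(j')+p_g(j)p_f(j').
\]
We also have $c_k\langle g,b_{j_k}\rangle+c_l\langle g,b_{j_l}\rangle=0$. The two inner products cannot both vanish, since $g$ is not orthogonal to a whole basis. On $E_{kl}$, the ratio of their absolute values therefore lies in $(q,1/q)$. Applying \eqref{eq:spread} to the factor $p_g$ in each product gives $\mathbb P(E_{kl})\le4r/h$.

\emph{Step 4: two decaying signals.}
Since
\[
\frac1h+\binom{r+1}2\frac{4r}h<1,
\]
some outcome has distinct indices and coefficients whose magnitudes pairwise differ by a factor of at least $1/q$. Adding a coefficient at $o$ lifts this dependency to a nonzero $v\in\ker A$ with at most $r+2=2s$ nonzero entries.

Sort these entries by magnitude and assign them alternately to $x$ and $-y$. Among any three consecutive entries, at least two are among the $c_k$. The third is therefore at most $q$ times the first in magnitude. Hence $x$ and $y$ are $q$-decaying and $s$-sparse, and $v=x-y$ is a two-sided obstruction.
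\end{proof}

\section{Comparison with random sensing matrices}
\subsection{Gaussian setting}
The following upper bound rests on a standard estimate for the singular values of all submatrices, of the kind used for erasure-robust frames~\cite{Wa}. We include the proof to make the comparison self-contained.

\begin{proposition}\label{prop:upper}
Let $d=m-s\in[2,s]$ and $\Lambda\ge12$. If
\[
\log(1+\gamma^2)\ge\frac{200\,s\Lambda}{d^2},
\]
then a Gaussian matrix with normalized columns certifies the $\gamma$-dominant class with probability at least $1-2e^{-s\Lambda}$.
\end{proposition}
\begin{proof}
Let $G$ have independent $\mathcal N(0,1/m)$ entries. Put
\[
R=N/s,\qquad k=\lfloor d/2\rfloor\ge d/3,\qquad t=s+k,\qquad\eta=R^{-14s/d}.
\]
Fix a $t$-set $T$. The inequality $\mathbb P(\|G_T\|>1+\sqrt{t/m}+u)\le e^{-mu^2/2}$, valid for $u>0$ \cite[Theorem II.13]{DS}, gives $\mathbb P(\|G_T\|>R)\le R^{-4s}$.

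For a fixed unit vector $w$, the chi-square bound gives $\mathbb P(\|G_Tw\|\le2\eta)\le(2\sqrt e\,\eta)^m$. Using an $(\eta/R)$-net of the sphere, we obtain
\[
\mathbb P\big(\|G_T\|\le R,\ \sigma_{\min}(G_T)\le\eta\big)
\le(3R/\eta)^t(2\sqrt e\,\eta)^m\le R^{3s}\eta^{d/2}=R^{-4s}.
\]
There are at most $R^{3s}$ sets $T$. Thus, with the stated probability, all their singular values lie in $[\eta,R]$, and so do all column norms. After normalization, these singular values lie in $[\eta/R,R/\eta]$.

Suppose $x-y$ is an obstruction. Write $x=x'+x''$, where $x'$ contains the $k$ largest entries. Both $x'-y$ and $x''$ are $t$-sparse, and $A(x'-y)=-Ax''$. With $\kappa=(R/\eta)^2$, this gives
\[
\|x'\|\le\|x'-y\|\le\kappa\|x''\|.
\]
Dominance divides the squared tail norm by at least $1+\gamma^2$ each time a largest entry is removed. Consequently,
\[
\|x\|\le(1+\kappa)\|x''\|\le(1+\kappa)(1+\gamma^2)^{-k/2}\|x\|.
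\]
The last factor multiplying $\|x\|$ is less than $1$, because $1+\kappa\le R^{31s/d}$ and $(1+\gamma^2)^{k/2}\ge R^{33s/d}$. Hence $x=0$, and then $y=0$, a contradiction.
\end{proof}

\subsection{Summary on dominance with respect to oversampling ratio}
For given $m,N,s$, let $\gamma_*$ be the infimum of the $\gamma$ for which some matrix certifies the $\gamma$-dominant class. Define $\tau_*$ in the same way for the $e^{-\tau}$-decaying class.

\begin{corollary}\label{cor}
\begin{enumerate}
\item Fix $\rho\in(2/3,1)$ and let $m=\lfloor s/\rho\rfloor$. There are $c,C>0$, depending only on $\rho$, such that for $s\ge C$ and $Cs\le N\le e^s$,
\[
c\sqrt{\frac{\log(N/s)}s}\le\gamma_*\le C\sqrt{\frac{\log(N/s)}s}.
\]
\item If $\rho\in(3/4,1)$, then under the same conditions
\[
c\,\frac{\log(N/s)}s\le\tau_*\le C\,\frac{\log(N/s)}s.
\]
\item Fix $s,m$ with $s+2\le m<2s$. For all sufficiently large $N$,
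\[
N^{1/(131s^4)}\le\gamma_*\le N^{100s/(m-s)^2}.
\]
Both bounds remain valid with separation in place of certification.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper} and \eqref{eq:incl}, using $\Lambda\le s$ in part 1.

For the first lower bound, choose $\varepsilon$ with $(1-\varepsilon)/2>1/\rho-1$. For large $s$, we have $m-s\le(1-\varepsilon)\lfloor s/2\rfloor$. If $\gamma\le1/2$ is admissible, Theorem~\ref{thm:dom} therefore forces $\artanh(\gamma^2)>\varepsilon\Lambda/(2s)$, whence $\gamma^2>\varepsilon\Lambda/(4s)$. If $\gamma>1/2$, the same bound follows from $\Lambda\le s$.

For the second, choose $\varepsilon$ with $(1-4\varepsilon)/3>1/\rho-1$. Theorem~\ref{thm:geo} gives either $\tau>\varepsilon^2\Lambda/(48s)$ or $\tau>\varepsilon/36$, and both suffice. The third follows from Theorem~\ref{thm:long} and \eqref{eq:incl}.
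\end{proof}

Thus, in the ranges of parts 1 and 2, no designed matrix improves on a Gaussian one by more than a factor depending on $\rho$. For geometrically decaying signals, the optimal dynamic range $e^{(s-1)\tau_*}$ is $(N/s)^{\Theta(1)}$.

\begin{remark}
Parts 1 and 2 concern uniqueness in $(P_x)$. They do not rule out a decoder that chooses among several solutions by using dominance; only Theorem~\ref{thm:long} covers such decoders. We do not determine the order of $\gamma_*$ for $1/2<\rho\le2/3$, the dependence of the constants on $\rho$, or the best exponent in part 3.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Bl} H.~F. Blichfeldt, A new principle in the geometry of numbers, with some applications, \emph{Trans. Amer. Math. Soc.} 15 (1914).
\bibitem{DM} W.~Dai and O.~Milenkovic, Weighted superimposed codes and constrained integer compressed sensing, arXiv:0806.2682.
\bibitem{DW} M.~A. Davenport and M.~B. Wakin, Analysis of orthogonal matching pursuit using the restricted isometry property, arXiv:0909.0083.
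\bibitem{DS} K.~R. Davidson and S.~J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang, Matrix approximation and projective clustering via volume sampling, \emph{Theory of Computing} 2 (2006).
\bibitem{Fo} J.~Forster, A linear lower bound on the unbounded error probabilistic communication complexity, \emph{J. Comput. System Sci.} 65 (2002).
\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{FuR} Z.~F\"uredi and M.~Ruszink\'o, An improved upper bound of the rate of Euclidean superimposed codes, \emph{IEEE Trans. Inform. Theory} 45 (1999).
\bibitem{HDS} C.~Herzet, A.~Dr\'emeau and C.~Soussen, Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay, arXiv:1401.7533.
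\bibitem{LLM} C.-K. Lai, S.~Li and D.~Mondo, Spark level sparsity and the $\ell_1$ tail minimization, arXiv:1610.06853.
\bibitem{Por} A.~P\'or, Universality of vector sequences and universality of Tverberg partitions, arXiv preprint, 2018.
\bibitem{Wa} Y.~Wang, Random matrices and erasure robust frames, \emph{J. Fourier Anal. Appl.} 24 (2018).
\bibitem{WZY} J.~Wen, R.~Zhang and W.~Yu, Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery, arXiv:2008.05071.
\bibitem{WZL} J.~Wen, Z.~Zhou, Z.~Liu, M.-J. Lai and X.~Tang, Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit, arXiv:1605.02894.
\bibitem{Z} W.~Zhang, Sparse recovery with oversampling ratio greater than one half, arXiv:1706.08030.
\end{thebibliography}
\end{document}
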